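# A short proof of the factor 2 for the robust facility location problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the metric robust facility location problem with penalties has a combinatorial 2-approximation algorithm, the main result announced by Wang, Xu and Wu. The algorithm is the greedy method of Jain, Mahdian and Saberi, with known adaptations for penalties and outliers. The simplification is in the analysis, which examines the offers to each facility at a single moment. It needs no cost scaling, greedy augmentation or factor-revealing program. We also explain why we change the algorithm: the one of Wang, Xu and Wu, as printed, has ratio arbitrarily close to 3 or worse on a family of instances.

## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects every client to one of them, at minimum total opening and connection cost. The problem is NP-hard, so one looks for a *ρ-approximation algorithm*, which runs in polynomial time and returns a solution costing at most ρ times the optimum. The two combinatorial methods that matter here are the primal–dual algorithm of Jain and Vazirani [7] and the greedy algorithm of Jain, Mahdian and Saberi [5,6].

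Charikar et al. [3] introduced two variants that allow unserved clients, and gave a 3-approximation for each. In the robust problem (RFLP), up to $q$ clients, called outliers, may be dropped for free. In the problem with penalties (FLPWP), any client may be dropped at a price. Jain et al. [5] outlined greedy 2-approximations for the two variants separately. Wang, Xu and Wu [8] combined the variants into the robust facility location problem with penalties (RFLPWP). Their main theorem claims the factor 2 for a primal–dual algorithm with scaled opening costs, followed by greedy augmentation.

The simplest earlier route to a factor 2 that we know is the analysis of the greedy algorithm for the UFLP [5,6], presented in [9, Sect. 9.4]. It sorts the clients of an optimal facility by their budgets. It then combines one inequality on offers for each client with one triangle inequality for each pair of clients. Recent work on squared distances follows the same pattern [2, Lemma 8]. Penalties disturb the inequalities for pairs, because a client can stop raising its budget with no open facility nearby. Byrka and Lewandowski [1] overcome this for the FLPWP, with sharper constants, by working with factor-revealing programs.

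We prove that the metric RFLPWP has a deterministic combinatorial 2-approximation algorithm (Theorem 1). The ingredients of the algorithm are known. The offers and the accounting by budgets come from [5,6], and the cap on budgets at the penalties from [3,5]. Guessing the largest opening cost, stopping early and paying separately for the last facility come from [3].

Our contribution is the proof of the central inequality, Lemma 2, by an argument that we have not seen elsewhere. For each facility we name one moment at which every client already offers as much as the inequality requires. Clients are neither sorted nor divided into types, and no inequalities are averaged. Penalties enter only through the fact that a budget never exceeds the penalty.

Theorem 2 of [8] is worded as a statement about Algorithm 2 of that paper, and in that literal form it is false (Proposition 1). We prove the same guarantee, for the same problem, with a different combinatorial algorithm.

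Section 2 fixes the notation. Section 3 contains the algorithm and the whole proof. Section 4, which the proof does not use, gives the counterexample, and Sect. 5 closes with some remarks.

## 2 Preliminaries

An instance of the RFLPWP consists of a set $\mathcal F$ of $m\ge1$ facilities, a set $\mathcal C$ of $n$ clients, and an integer $0\le q<n$. There are nonnegative opening costs $f_i$, connection costs $c_{ij}$ and penalties $p_j$. The connection costs are metric, which we use in the form

$$c_{hk}\le c_{hj}+c_{ij}+c_{ik}\qquad(h,i\in\mathcal F,\ j,k\in\mathcal C).\tag{1}$$

A solution opens a set $S\subseteq\mathcal F$ and chooses a set $O\subseteq\mathcal C$ of at most $q$ outliers. Every other client is penalized or connected, whichever is cheaper. The cost is

$$\sum_{i\in S}f_i+\sum_{j\notin O}d_j,\qquad\text{where}\quad d_j:=\min\Big\{p_j,\ \min_{h\in S}c_{hj}\Big\}.$$

Our algorithm returns exactly $q$ outliers, so it also covers the version that requires $|O|=q$. We take the penalties to be finite. An infinite $p_j$ can be replaced by $\min_i(f_i+c_{ij})$, since a client paying that amount can be connected instead at no extra cost.

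Fix an optimal solution $(S^*,O^*)$. Its opening, connection and penalty costs are $F^*$, $C^*$ and $P^*$, and their sum is $OPT$. Let $f_{\max}$ be the largest opening cost in $S^*$, or $0$ if $S^*=\emptyset$. We write $x^+:=\max\{x,0\}$.

## 3 A greedy 2-approximation algorithm

### 3.1 The greedy algorithm

The algorithm keeps a clock $t$, a set $S$ of open facilities and a set $U$ of unfrozen clients. The *budget* $\alpha_j$ of client $j$ equals $t$ while $j\in U$, and stays fixed afterwards. With $d_j$ computed from the current $S$, put

$$w_j:=\min\{t,d_j\},\qquad B_i:=\sum_{j\in\mathcal C}(w_j-c_{ij})^+ .$$

We call $B_i$ the *total offer* to facility $i$. It is exactly the amount by which $\sum_j w_j$ would fall if $i$ were opened.

**Algorithm 1** *(The greedy algorithm)*

Run Steps 1–3 for each $\lambda\in\{0\}\cup\{f_i:i\in\mathcal F\}$, and return the cheapest solution found.

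**Step 1.** Set $\mathcal F_\lambda:=\{i:f_i\le\lambda\}$, $t:=0$, $S:=\emptyset$ and $U:=\mathcal C$.

**Step 2.** While $|U|>q$, apply the first of these rules that is applicable.

- *Freeze.* If some $j\in U$ has $d_j\le t$, remove one such client from $U$.
- *Open.* If some $h\in\mathcal F_\lambda\setminus S$ has $B_h=f_h$, add one such facility to $S$ and record $t_h:=t$.
- *Raise.* Increase $t$ until one of the other two rules applies.

**Step 3.** Form the solution with open set $S$ and outlier set $U$.

Every Raise ends, because the penalties are finite, and it is followed by a Freeze or an Open. A run therefore applies at most $2(m+n)$ rules. For fixed $S$, each $B_i$ is a nondecreasing piecewise linear function of $t$, with integer slopes and with breakpoints among the $2n$ numbers $c_{ij},d_j$. So the end of a Raise is computed from $S$ and the input by sorting and solving linear equations in one variable. Hence the algorithm takes polynomial time.

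Two properties follow directly from the rules. First, at every moment,

$$B_i\le f_i\qquad(i\in\mathcal F_\lambda).\tag{2}$$

Indeed, $B_i$ starts at $0$ and grows only during a Raise, and then continuously. The clock cannot advance while a closed facility of $\mathcal F_\lambda$ has $B_i=f_i$, and an open facility has $B_i=0$.

Second, the clock cannot advance while an unfrozen client has $d_j\le t$. So for every client $j$ and every facility $h$ opened during the run,

$$\alpha_j\le p_j\qquad\text{and}\qquad\alpha_j\le\max\{t_h,c_{hj}\}.\tag{3}$$

**Example of Algorithm 1**

Let $r\ge3$. Facility $a$ costs $r-2$ and has $r-1$ clients at its location. Facility $b$ costs $r$ and has $r$ clients at its location. The two locations are $2r$ apart, all penalties are $2r$, and $q=r-1$. Opening only $b$ is optimal and costs $r$.

The run with $\lambda=r$ opens $a$ at time $(r-2)/(r-1)$ and $b$ at time $1$, and pays $2r-2$. In the other runs $b$ is unavailable, and one of its clients pays $2r$. The ratio is $2-2/r$, so the factor proved below is tight for this algorithm.

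### 3.2 Analysis

Consider one run. The first lemma says that the budgets of the frozen clients pay for the solution, up to the cost of one facility.

**Lemma 1** *The solution formed in Step 3 costs at most $\lambda+\sum_{j\notin U}\alpha_j$.*

*Proof* Throughout the run,

$$\sum_{i\in S}f_i+\sum_{j\in\mathcal C}w_j=\sum_{j\in\mathcal C}\alpha_j.\tag{4}$$

Both sides start at $0$, and a Freeze changes neither. Opening $h$ adds $f_h$ to the first sum and takes $B_h=f_h$ from the second. During a Raise, an unfrozen client has $w_j=t=\alpha_j$, while for a frozen client both $w_j=d_j$ and $\alpha_j$ are constant.

Since $w_j=d_j$ for frozen clients, (4) shows that the solution costs

$$\sum_{j\notin U}\alpha_j+E,\qquad\text{where}\quad E:=\sum_{j\in U}(t-w_j).$$

It remains to see that $E\le\lambda$ at all times. We have $E=0$ at the start, and also just before every Raise or Open, because Freeze has priority. A Raise keeps $E=0$. Opening $h$ increases $E$ by at most $B_h=f_h\le\lambda$. A Freeze deletes a nonnegative term. □

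The second lemma bounds the budgets.

**Lemma 2** *For every $i\in\mathcal F_\lambda$, the final budgets satisfy*

$$\sum_{j\in\mathcal C}(\alpha_j-2c_{ij})^+\le f_i.$$

*Proof* Let

$$\tau:=\max_{j\in\mathcal C}\,(\alpha_j-c_{ij}),$$

and let client $k$ attain the maximum. If $\tau\le0$, the sum is zero. Otherwise $0<\tau\le\alpha_k$, so the clock reaches $\tau$. We claim that at the first moment when it does,

$$\alpha_j-c_{ij}\le w_j\qquad\text{for every }j\in\mathcal C.\tag{5}$$

At that moment, $w_j$ is the least of $\tau$, $p_j$ and the distances $c_{hj}$ to the open facilities $h$. The left side of (5) is at most $\tau$ by definition, and at most $p_j$ by (3).

Now let $h$ be open at that moment. Then $t_h<\tau\le\alpha_k$, so (3) applied to $k$ forces $\alpha_k\le c_{hk}$. By (1),

$$t_h<\tau=\alpha_k-c_{ik}\le c_{hk}-c_{ik}\le c_{hj}+c_{ij}.$$

Hence (3) applied to $j$ gives $\alpha_j\le c_{hj}+c_{ij}$. This proves (5).

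By (5) and (2), at that moment $\sum_j(\alpha_j-2c_{ij})^+\le\sum_j(w_j-c_{ij})^+=B_i\le f_i$. □

**Theorem 1** *Algorithm 1 is a 2-approximation algorithm for the metric RFLPWP. More precisely, its solution costs at most $f_{\max}+F^*+2C^*+P^*$.*

*Proof* Take the run with $\lambda=f_{\max}$, so that $S^*\subseteq\mathcal F_\lambda$. At its end, the $q$ clients in $U$ have the largest budgets. Since $|O^*|\le q$,

$$\sum_{j\notin U}\alpha_j\le\sum_{j\notin O^*}\alpha_j .$$

Let $D_i$ be the set of clients that the optimal solution connects to $i\in S^*$. Lemma 2 gives $\sum_{j\in D_i}\alpha_j\le f_i+2\sum_{j\in D_i}c_{ij}$. Each client that the optimal solution penalizes has $\alpha_j\le p_j$ by (3). Adding these bounds yields

$$\sum_{j\notin O^*}\alpha_j\le F^*+2C^*+P^*.$$

By Lemma 1, the cost is at most $f_{\max}+F^*+2C^*+P^*$. This is at most $2\,OPT$ because $f_{\max}\le F^*$. □

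## 4 Greedy augmentation with fixed outliers

Algorithm 2 of [8] has three stages.

1. It guesses the most expensive optimal facility, makes it free and forbids all dearer facilities. It then multiplies the opening costs by $\delta=0.7192$.
2. It runs the primal–dual method of [7]. Budgets grow with the clock, and a facility $i$ is temporarily opened when $\sum_j(\alpha_j-c_{ij})^+$ reaches its scaled cost. A client freezes when its budget covers its penalty or its distance to such a facility. If exactly $q$ clients remain unfrozen, the growth stops and they become the outliers.
3. It keeps some of the temporarily open facilities and greedily adds others. The outliers are not changed.

The proof of [8, Lemma 4] compares the current and optimal solutions client by client, which presumes that they have the same outliers. The following instances show that the resulting bound can fail. Their first group is a familiar kind of configuration, in which the budgets recover only about a third of the cost (cf. [4]).

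**Proposition 1** *For every integer $r\ge11$, there is a metric instance on which Algorithm 2 of [8] has ratio at least*

$$\frac{3r^3+r^2}{r^3+5r^2+10r+3}.$$

*This quantity exceeds 2, and tends to 3 as $r\to\infty$.*

*Proof* Put $q:=r^2+2r$ and $L:=r^2(3r+1)$, and let every penalty be $L$. We build a graph with three groups, each containing $q$ clients.

- Group 1 has facilities $h_1,\dots,h_{r^2}$, each of cost $2r$. There are $2r$ *shared* clients, each joined to every $h_\ell$ by an edge of length $r$. Each $h_\ell$ also has one *private* client, joined to it by an edge of length $r+1$.
- Group 2 has one facility $a$ of cost $2r+1$, joined to its clients by edges of length $r+2$.
- Group 3 has one facility $b$ of cost $2r+2$, joined to its clients by edges of length $1$.

Join $a$ and $b$ to $h_1$ by edges of length $L$, and use shortest-path distances. Opening $a$ and $b$ and dropping Group 1 gives

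$$OPT\le4r+3+q(r+3)=r^3+5r^2+10r+3.$$

Suppose that the algorithm returns a solution of cost less than $L$. This solution penalizes nobody and connects nobody across groups. A private client that is not an outlier accounts for at least $3r+1$: either it uses its own facility, at total cost $2r+(r+1)$, or it travels at least $3r+1$ to another one. There are $r^2$ private clients, so one of them must be an outlier. Then Groups 2 and 3 each contain a client that is not an outlier, and so both $a$ and $b$ are open.

The guessing that produced this solution therefore forbade neither $a$ nor $b$. So it made $b$ free and left every $h_\ell$ available at scaled cost $2r\delta$.

In the second stage, Group 3 freezes at time $1$. At time $r+\delta$ the shared clients have paid for every $h_\ell$, and they freeze. The private clients freeze at time $r+1$. No client of Group 2 can freeze before time $r+2$. Thus the outliers are exactly the $q$ clients of Group 2, although we showed that a private client is an outlier.

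This contradiction shows that the returned solution costs at least $L=3r^3+r^2$. Finally, the stated ratio exceeds 2 exactly when $r^3-9r^2-20r-6>0$, which holds for $r\ge11$. □

## 5 Discussions

The three features of the RFLPWP are handled separately in the proof. The metric is used once, in Lemma 2. The penalties are absorbed into $d_j$. The outliers cost one extra facility, in Lemma 1.

When $q=0$, the set $U$ ends empty and the term $E$ in Lemma 1 vanishes. The same argument then gives the bound $F^*+2C^*+P^*$ for the FLPWP, and in particular the bound $F^*+2C^*$ of [5,6] for the UFLP.

Factor-revealing programs give sharper constants for the greedy algorithm without outliers, such as 1.61 for the UFLP [5,6]. Our argument does not recover these. We do not know whether examining a bounded number of moments for each facility would suffice for them.
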